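# Safe Robot Navigation without Feedback Linearization using Periodic Orbits and a Reference Governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much obstacle clearance a robot with bounded input noise needs in order to follow a path through an unknown environment and remain near its end. Li, Duong, and Atanasov gave a sufficient clearance for feedback-linearizable robots. We replace the equilibrium carried by their governor with a periodic orbit whose linearization is controllable. This removes the need for feedback linearization and accommodates state and input limits. The main result is that the new condition is also necessary. Consider a translation-invariant control-affine robot that satisfies the strong accessibility rank condition and has compatible input and noise sets, such as concentric balls. The infimal clearance and goal radius that can be guaranteed over all paths, from a suitable initial state, equal the infimal radius of such an orbit. The lower bound holds for every sampled-data or rate-limited controller that keeps the state and input in a compact subset of their limits. We compute the threshold for an Ackermann car, an aircraft in strong steady wind, and a vehicle with constant thrust.

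## I. Introduction

A robot in an unmapped space must be ready to wait. The route ahead may turn out to be blocked, and the robot must stay near its destination once it arrives. Reference governors build a navigation controller around this ability. A feedback law holds the robot near a virtual point, and the point advances along a geometric path when the sensed free space permits. The room needed for waiting determines which paths the planner may use.

Li, Duong, and Atanasov [1] developed this approach for feedback-linearizable systems with bounded input noise. Their main theorem [1, Thm. 4] gives collision-free convergence to a goal region when the path clearance exceeds an invariant-ellipsoid bound. The condition is only sufficient, and input limits are not enforced. Moreover, the analysis uses linearizing coordinates at rest, where those of a car are singular. Other robots have no linearizing coordinates or cannot come to rest at all.

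This paper lets the robot wait on a closed trajectory. We call such a trajectory a *regular loop* if the system linearized along it is controllable. A governor can carry a regular loop along a path, using little more clearance than the radius of the loop. Conversely, under a Lie rank condition, input noise can force a finite-bandwidth controller that keeps the robot confined to trace a regular loop. For translation-invariant robots, the two facts determine the required clearance exactly.

### A. Related Work

Governor-based navigation [2] builds on reference governors for constrained control [3]. Since [1], it has been extended to learned Hamiltonian dynamics with disturbances [4], higher-order robots with improved motion prediction [5], [6], and unicycles in control barrier corridors [7]. Finite-time convergence is known for linear systems in unions of polytopes [8]. These works give sufficient conditions for particular system classes, using controllers that regulate to a point. Hamilton–Jacobi analysis [9] gives tracking bounds for general dynamics by solving a differential game. Our condition involves a single noise-free trajectory.

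Periodic motion has been used for safe loitering [10] and for hovering after rotor loss [11]. Stabilization through a loop with controllable linearization is Coron's return method [12], developed further by Sontag [13]. Transverse functions [14] are a related tool. Our feedback combines the return method with a weighted Gramian [15] and extremal aiming [16], and we claim none of these ingredients as new.

The closest antecedent of our converse is the theory of control sets. Under accessibility, a compact set that is invariant under all inputs contains periodic trajectories [17]. Regular periodic trajectories are also used to bound invariance entropy [18]. Our argument applies this type of recurrence to the noise, while allowing the controller arbitrary memory and time dependence. Bereg and Kirkpatrick [19] found a sharp width for traversing known corridors with bounded curvature. Their problem differs from ours because the vehicle need not remain at the goal.

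### B. Contributions

First, we extend the safety and convergence guarantee of [1] to any control-affine robot with a Lipschitz family of regular loops along the path, reachable from the initial state (Thm. 3). The controller is sampled, respects state and input limits, and stays safe if the path is blocked. For the systems of [1] with a globally nonsingular linearization, any positive clearance suffices (Cor. 1).

Second, we prove a converse under the rank condition and a compatibility assumption on the input and noise sets (Thm. 2). It covers every finite-bandwidth controller that keeps the state and input in a compact subset of their limits. For translation-invariant robots, this gives a necessary and sufficient condition for navigation from each initial state (Thm. 4).

## II. Notation

Norms are Euclidean. We write $\mathbb B(g,c)$ for the open ball with center $g$ and radius $c$, and $\operatorname{dist}(g,\mathcal O)$ for the distance from a point to a set. For two sets, $\mathcal V-\mathcal W:=\{v-w\mid v\in\mathcal V,\ w\in\mathcal W\}$. Some state coordinates may be angles modulo $2\pi$, with differences taken in $(-\pi,\pi]$. For a sampling period $\tau$, we set $t_k:=k\tau$, and a subscript $k$ denotes evaluation at $t_k$.

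## III. Problem Statement

The robot moves among unknown obstacles $\mathcal O\subset\mathbb R^m$ according to

$$\dot x=f(x)+G(x)(u+w),\qquad x(0)=x_0,\qquad y=h(x)\in\mathbb R^m. \tag{1}$$

The maps $f,G,h$ are smooth on an open set $\mathcal X\subset\mathbb R^n$, which encodes the state limits. The input must lie in $\mathcal U\subset\mathbb R^p$. The noise is measurable, with values in $\mathcal W\subset\mathbb R^p$.

**Assumption 1.** The set $\mathcal W$ is nonempty, compact, and equal to the closure of its interior. Moreover, $\mathcal U=\mathcal V-\mathcal W$ for a nonempty open set $\mathcal V$.

The set $\mathcal V$ is the control authority left after opposing the noise. If $\|w\|\le\delta$ and $\|u\|<\bar u$ with $0<\delta<\bar u$, then $\mathcal V=\mathbb B(0,\bar u-\delta)$. Boxes work in the same way. Unlimited inputs, as in [1], correspond to $\mathcal U=\mathcal V=\mathbb R^p$.

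**Assumption 2.** The smallest Lie algebra that contains the columns of $G$ and is closed under brackets with $f$ spans $\mathbb R^n$ at every point of $\mathcal X$.

This is the strong accessibility rank condition [20]. It holds wherever (1) is feedback linearizable. Our controller does not need it, but our converse does.

**Definition 1.** The robot is *translation invariant* if $x=(y,z)$, $\mathcal X=\mathbb R^m\times\mathcal Z$, and $f,G$ do not depend on $y$.

**Definition 2.** A *path* is a 1-Lipschitz map $r:[0,\ell]\to\mathbb R^m$ with $\ell\ge0$. Its *clearance* is $\min_\sigma\operatorname{dist}(r(\sigma),\mathcal O)$.

**Definition 3.** A *controller* assigns an input $u(t)$ to each state history on $[0,t]$. It is *admissible* if it has two properties.

1. *Finite bandwidth.* For some $\tau>0$ and $L<\infty$, every input signal it generates is $L$-Lipschitz on each interval $[t_k,t_{k+1})$.
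2. *Confinement.* One compact subset of $\mathcal X\times\mathcal U$ contains $(x(t),u(t))$ along every closed-loop trajectory from $x_0$, of finite or infinite duration.

Finite bandwidth covers sample-and-hold controllers of any period and continuous-time controllers with any finite rate limit. No restriction is placed on memory or computation.

As in [1], the sensor reports the obstacle distance from a governor position $g$. We truncate this reading at a finite range $d_{\max}$.

**Problem 1.** Given $x_0$, a point $g_0$, and radii $d\ge c>0$ with $c\le d_{\max}$, design a sensor-based controller with the following properties. For every path starting at $g_0$ and every obstacle set with $\operatorname{dist}(g_0,\mathcal O)\ge d$, the controller is admissible and, for every noise signal:

1. $y(t)\notin\mathcal O$ for all $t\ge0$;
2. if the path has clearance at least $c$, then $y(t)\in\mathbb B(r(\ell),c)$ for all sufficiently large $t$.

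## IV. Linearization along Loops

A *nominal trajectory* is a solution of $\dot{\bar x}=f(\bar x)+G(\bar x)\bar v$ in $\mathcal X$ whose input $\bar v$ is piecewise Lipschitz, with values in a compact subset of $\mathcal V$. Along it, define

$$A(t):=\partial_x\big(f+G\bar v(t)\big)(\bar x(t)),\qquad B(t):=G(\bar x(t)),$$

and let $\Psi(t,s)$ be the transition matrix of $A$.

**Definition 4.** A nominal trajectory on $[0,T]$, with $T>0$, is *regular* if the columns of $\Psi(T,t)B(t)$, $t\in[0,T]$, span $\mathbb R^n$. It is a *loop* if $\bar x(T)=\bar x(0)$. A *lasso* is a nominal trajectory from $x_0$ that repeats a regular loop from some entry time $t_e\ge0$ onward.

Equivalently, a trajectory is regular if no nonzero solution of $\dot q=-A^\top q$ satisfies $B^\top q\equiv0$. A trajectory with a regular subarc is regular. Regularity is preserved by coordinate changes and invertible feedback. Hence every trajectory that meets an open set on which (1) is feedback linearizable is regular.

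The quantity that will replace the ellipsoid bound of [1] is

$$R^*:=\inf_{\text{regular loops}}\ \min_{g\in\mathbb R^m}\ \max_t\|h(\bar x(t))-g\|, \tag{2}$$

with $R^*=\infty$ if there is no regular loop. The next two facts are standard in geometric control [21]–[23].

**Lemma 1.** Let Assumption 2 hold. For every $x\in\mathcal X$, nonempty open $\mathcal N\subset\mathcal V$, and $\tau>0$, there is a regular trajectory from $x$ of duration less than $\tau$ with a piecewise constant input in $\mathcal N$.

**Proposition 1.** Let Assumption 2 hold. Suppose that, for every neighborhood of $x_0$, the nominal trajectories from $x_0$ that stay in it reach all points sufficiently close to $x_0$. Then every neighborhood of $x_0$ contains a regular loop through $x_0$, and $R^*=0$.

*Proof.* See Appendix A for both statements.

By the Chow–Rashevskii theorem, Prop. 1 applies to every driftless bracket-generating robot with $0\in\mathcal V$. This includes trailer systems that are not differentially flat [24].

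## V. Safe and Stable Regulation to a Loop

We first construct an ellipsoidal tube around a lasso. Choose $\alpha>2\sup_t\|A(t)\|$ and set

$$Q(t):=\int_t^\infty e^{-\alpha(s-t)}\,\Psi(t,s)B(s)B(s)^\top\Psi(t,s)^\top ds,\qquad K:=\tfrac12B^\top Q^{-1}. \tag{3}$$

The integral converges by the choice of $\alpha$. It is positive definite because a regular loop lies in the future of every $t$. Since $Q$ is continuous and eventually periodic, both $Q$ and $Q^{-1}$ are bounded. Differentiation gives the Lyapunov equation

$$\dot Q=(A-BK)Q+Q(A-BK)^\top+\alpha Q. \tag{4}$$

With $e:=x-\bar x$, apply on $[t_k,t_{k+1})$ the constant input

$$u=\bar v_k-K_ke_k-\hat w_k,\qquad \hat w_k\in\arg\max_{w\in\mathcal W}\ e_k^\top Q_k^{-1}G(x_k)\,w. \tag{5}$$

The last term opposes the noise value that would increase $e^\top Q^{-1}e$ fastest.

**Theorem 1.** Let Assumption 1 hold and fix a lasso. There is a constant $C$ such that, for all sufficiently small $\tau$, controller (5) is admissible and $\|e(t)\|\le C\sqrt\tau$ for all $t\ge0$ and all noise signals.

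*Proof.* See Appendix B.

The next result shows that regular loops arise under every admissible controller. The noise can steer the state into a fixed finite set at each sampling instant, so the state must repeat.

**Theorem 2.** Let Assumptions 1 and 2 hold. For every admissible controller, there are a closed-loop trajectory on $[0,\infty)$ and times $s_1<s_2<\cdots\to\infty$ such that:

1. $u+w$ is piecewise constant with values in $\mathcal V$;
2. the restriction of the trajectory to each $[s_i,s_{i+1}]$ is a regular loop.

Consequently, for open sets $\mathcal F,\mathcal G\subset\mathbb R^m$, the following are equivalent:

- Some admissible controller keeps $y$ in $\mathcal F$ at all times and in $\mathcal G$ at all large times, for every noise signal.
- Some lasso has its output in $\mathcal F$ and its loop output in $\mathcal G$.

*Proof.* See Appendix C.

Theorem 2 requires no symmetry, and it applies to controllers that know the entire obstacle map.

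## VI. Safe and Stable Tracking using a Loop Governor

We now let a governor $g=r(\sigma)$ carry the loop along the path.

**Definition 5.** A *loop family of radius $\rho$* along $r$ consists of a lasso $(\bar x,\bar v)(t,0)$ and trajectories $(\bar x,\bar v)(t,\sigma)$, for $t\ge t_e$ and $\sigma\in[0,\ell]$, with these properties:

1. For $t\ge t_e$, each trajectory repeats a regular loop, with a common period, and $\|h(\bar x(t,\sigma))-r(\sigma)\|\le\rho$.
2. The pair $(\bar x,\bar v)$ stays in a compact subset of $\mathcal X\times\mathcal V$ and is Lipschitz in $\sigma$, uniformly in $t$.
3. The input $\bar v$ is piecewise Lipschitz in $t$, with breakpoints and Lipschitz constant independent of $\sigma$.

For a translation-invariant robot, any lasso generates such a family along every path:

$$\bar x(t,\sigma):=\bar x(t)+\big(r(\sigma)-r(0),\,0\big),\qquad \bar v(t,\sigma):=\bar v(t). \tag{6}$$

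Compute (3) for each $\sigma$, with $\alpha>2\sup_{t,\sigma}\|A\|$, and evaluate (5) at the current governor state. The free space remaining around the loop is measured by

$$\mu(\sigma):=\min\{\operatorname{dist}(r(\sigma),\mathcal O),\,d_{\max}\}-\rho.$$

Fix a tolerance $\epsilon>0$. The governor waits at $\sigma=0$ until the first sampling instant $t_k\ge t_e$. It then follows

$$\dot\sigma=k_g\big(\mu(\sigma_k)-\epsilon/2\big),\qquad t\in[t_k,t_{k+1}), \tag{7}$$

and stops when $\sigma=\ell$.

**Theorem 3.** Let Assumption 1 hold and fix a loop family of radius $\rho<d_{\max}$. There are $k_g,\tau_0>0$ with the following property. Let $0<\epsilon\le d_{\max}-\rho$ and $0<\tau\le\tau_0\epsilon^2$. Suppose that $\operatorname{dist}(r(0),\mathcal O)\ge\rho+\epsilon$ and that the lasso output stays at distance at least $\epsilon$ from $\mathcal O$. Then controller (5), (7) is admissible and, for every noise signal:

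1. The output is collision-free for all time, whether or not the path is blocked.
2. If the path has clearance at least $\rho+\epsilon$, the governor reaches $r(\ell)$ no later than
$$t_e+\tau+\frac3{k_g}\int_0^\ell\frac{d\sigma}{\mu(\sigma)},$$
and $\limsup_{t\to\infty}\|y(t)-r(\ell)\|\le\rho+\epsilon/8$.

For the family (6), $k_g$ and $\tau_0$ do not depend on the path.

*Proof.* See Appendix D.

**Corollary 1.** Let Assumption 1 hold with $\mathcal U=\mathcal V=\mathbb R^m$. Suppose that a diffeomorphism $\mathcal X\to\mathbb R^n$ and an everywhere invertible decoupling matrix transform the noise-free system into integrator chains with output $y$. Take a path of positive clearance and an initial robot-governor state that is safe in the sense of [1]. For every $c>0$, a controller of the form (5), (7) avoids collisions and keeps $y$ in $\mathbb B(r(\ell),c)$ after a finite time.

*Proof.* See Appendix E.

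Thus the noise-dependent clearance and goal radius of [1, Thm. 4], and its uniform bound on the decoupling matrix, can be removed. This special case is to be expected from classical rejection of matched noise. For general robots a positive threshold can remain, and our main theorem identifies it.

**Theorem 4.** Let the robot be translation invariant and let Assumptions 1 and 2 hold. For any data $x_0,g_0,d,c$ of Problem 1, the following are equivalent.

- **(a)** Some lasso has its output in $\mathbb B(g_0,d)$ and its loop output in $\mathbb B(g_0,c)$.
- **(b)** A controller of the form (5)–(7) solves Problem 1.
- **(c)** Some controller meets the requirements of Problem 1 when it is given the obstacle set in advance.

In particular, if $c>R^*$, Problem 1 with $d=c$ is solvable from every state on a suitable loop. If $c\le R^*$, it is solvable from no initial state. In that case no admissible controller can guarantee that $y$ eventually remains in $\mathbb B(r(\ell),c)$, for any path or environment.

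*Proof.* See Appendix E.

The threshold depends on the noise only through $\mathcal V$. With unlimited inputs it is therefore the same for every positive noise bound.

## VII. Application: Ackermann-Drive Robot

Consider the car of [1], with heading $\psi$, steering angle $\phi$, speed $s$, acceleration $a$, and wheelbase $l$:

$$\dot y=s\begin{bmatrix}\cos\psi\\ \sin\psi\end{bmatrix},\quad \dot\psi=\frac sl\tan\phi,\quad \dot s=a,\quad \dot a=u_1+w_1,\quad \dot\phi=u_2+w_2.$$

Impose the limits $|\phi|<\phi_{\max}<\pi/2$, $|s|<s_{\max}$, and $|a|<a_{\max}$. Let Assumption 1 hold with $0\in\mathcal V$. The decoupling matrix has determinant $s^2/(l\cos^2\phi)$, and the model is feedback linearizable wherever $s\ne0$ [1].

*If the car may reverse, then $R^*=0$.* Starting from $s=a=0$, hold $\phi$ constant and take $s(t)=\eta\sin^3t$ on $[0,2\pi]$. The pose is a function of the signed distance traveled, which returns to zero, so this is a loop. It is regular because it meets the set $s\ne0$. Its inputs and radius are $O(\eta)$. Theorem 3 therefore gives safe navigation from every rest state, with any prescribed positive clearance and goal radius, within the given limits.

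*If the car must keep $s>0$, then $R^*=l/\tan\phi_{\max}$.* At its farthest point from the center of an enclosing ball of radius $\rho$, a closed curve has curvature at least $1/\rho$. The curvature of the car's trajectory is below $\tan\phi_{\max}/l$, which gives the lower bound. Circles with constant $\phi\uparrow\phi_{\max}$ approach it. Assumption 2 holds on this domain. By Thm. 4, no admissible controller that stays away from the singularity can achieve a smaller goal radius, however small the noise.

## VIII. Evaluation

This section evaluates (2) analytically for two vehicles that cannot wait at a controllable equilibrium. In both, $\|u\|<\bar u$ and $\|w\|\le\delta$, with $\delta>0$ and $\omega:=\bar u-\delta>0$.

### A. Fixed-Wing Aircraft in Steady Wind

With constant airspeed $s>0$ and wind speed $W$, the planar model is

$$\dot y_1=s\cos\theta-W,\qquad \dot y_2=s\sin\theta,\qquad \dot\theta=u+w. \tag{8}$$

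**Proposition 2.** System (8) satisfies Assumption 2. If $2/\pi\le W/s<1$, then

$$R^*=\frac s\omega(1-\cos\Theta),\qquad\text{where }\ \frac{\sin\Theta}{\Theta}=\frac Ws,\quad\Theta\in(0,\pi/2].$$

If $W\ge s$, then $R^*=\infty$.

*Proof.* See Appendix F.

The threshold is approached by figure-eight loops, and it decreases to zero as $W\uparrow s$. At $W=s$ the aircraft has an equilibrium facing the wind. That equilibrium is not regular, and by Thm. 2 no admissible controller exists.

### B. Vehicle with Constant Thrust

Let the thrust acceleration $a$ be fixed and exceed gravity $\gamma>0$. Its direction $b$ ranges over the open upper unit hemisphere. With $\mathbf e_3$ the vertical unit vector,

$$\ddot y=ab-\gamma\mathbf e_3,\qquad \dot b=(u+w)\times b. \tag{9}$$

**Proposition 3.** System (9) satisfies Assumption 2, and

$$R^*=\frac{(a^2-\gamma^2)^{3/2}}{a^2(\bar u-\delta)^2}.$$

*Proof.* See Appendix F.

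## IX. Conclusion

This paper extended governor-based navigation from linearizable equilibria to regular loops. For translation-invariant robots under Assumptions 1 and 2, the resulting condition is necessary and sufficient among admissible controllers. The threshold is a guarantee over all paths, and its necessity uses the requirement to remain near the goal. A particular known passage may be traversable with less clearance. Open directions include computing (2) for general models, optimizing the travel speed, and treating noise that enters outside the input channels.

## Appendix A

*Proof of Lemma 1.* We use Krener's theorem [21], [22, Ch. 3] in the following form. Suppose a family of smooth vector fields on an $N$-dimensional manifold generates a Lie algebra of rank $N$ everywhere. Then, for each point $z$, there are members $F_1,\dots,F_N$ and positive times of arbitrarily small sum at which the map

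$$(s_1,\dots,s_N)\mapsto e^{s_NF_N}\circ\cdots\circ e^{s_1F_1}(z)$$

has rank $N$.

Apply this on $\mathcal X\times\mathbb R$ to the fields $(f+Gv,1)$, $v\in\mathcal N$. Their linear span contains $(f,1)$ and $(G_i,0)$ for every column $G_i$, so Assumption 2 gives rank $n+1$. We obtain inputs $v_1,\dots,v_{n+1}\in\mathcal N$ and durations with sum $T<\tau$.

On the hyperplane of durations with sum $T$, the state component of the map has rank $n$. Its derivative with respect to the $i$-th switching time $\theta_i$ is

$$\Psi(T,\theta_i)B(\theta_i)(v_i-v_{i+1}).$$

These $n$ vectors therefore span $\mathbb R^n$, and the trajectory is regular. ∎

*Proof of Prop. 1.* The time-reversed system also satisfies Assumption 2, and time reversal preserves regularity. Apply Lemma 1 to it with a bounded $\mathcal N$. This gives regular trajectories of the original system that end at $x_0$ and lie arbitrarily close to $x_0$. By hypothesis, the initial point of a sufficiently short one is reachable from $x_0$ within the prescribed neighborhood. Concatenation gives the loop. ∎

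## Appendix B

*Proof of Thm. 1.* Below, $C$ and the constants in $O(\cdot)$ are independent of $\tau\le1$ and of the noise. Choose $e_{\max}>0$ so that $\bar x+e$ and $\bar v-Ke$ stay in compact subsets of $\mathcal X$ and $\mathcal V$ whenever $\|e\|\le e_{\max}$. While this bound holds, (5) takes values in a compact subset of $\mathcal V-\mathcal W=\mathcal U$. In particular, $x,e,Q^{-1},K$ vary by $O(\tau)$ on each sampling interval.

Let $\chi(t)$ be the indicator of the sampling intervals that contain a breakpoint of $\bar v$. Taylor expansion gives

$$\dot e=(A-BK)e+G(x)(w-\hat w_k)+O(\|e\|^2+\tau+\chi). \tag{10}$$

The choice of $\hat w_k$ gives $e_k^\top Q_k^{-1}G(x_k)(w-\hat w_k)\le0$ for every $w\in\mathcal W$. Hence $e^\top Q^{-1}G(x)(w-\hat w_k)\le C\tau$ throughout the interval. By (4), $V:=e^\top Q^{-1}e$ satisfies, almost everywhere,

$$\dot V\le-\alpha V+C(\|e\|^3+\tau+\chi). \tag{11}$$

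Decrease $e_{\max}$ so that the cubic term is at most $\alpha V/4$. The number of breakpoints per unit time is bounded, so

$$\int_0^te^{-\alpha(t-s)/2}\chi(s)\,ds\le C\tau. \tag{12}$$

Since $V(0)=0$, we obtain $\|e(t)\|\le C\sqrt\tau$ for as long as $\|e\|\le e_{\max}$. For small $\tau$ this bound is below $e_{\max}$, so it holds for all time. Confinement follows, and the controller has finite bandwidth with $L=0$. ∎

## Appendix C

*Proof of Thm. 2.* Let $\mathcal X_c\subset\mathcal X$ and $\mathcal U_c\subset\mathcal U$ be compact sets containing all closed-loop states and inputs.

*Step 1: the noise can prescribe the total input.* Each $u\in\mathcal U_c$ has the form $v-w$ with $v\in\mathcal V$ and $w\in\mathcal W$. By Assumption 1, we may shift both slightly so that $w$ is interior to $\mathcal W$. Then a small open ball $\mathcal N\subset\mathcal V$ around $v$ satisfies $\mathcal N-u'\subset\mathcal W$ for all $u'$ near $u$.

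By compactness, there are finitely many such balls $\mathcal N_1,\dots,\mathcal N_J$ and a number $\eta>0$ such that every $u\in\mathcal U_c$ has an index $j(u)$ with

$$\mathcal N_{j(u)}-u'\subset\mathcal W\qquad\text{whenever }\|u'-u\|\le\eta. \tag{13}$$

Subdividing the sampling intervals preserves finite bandwidth, so assume $L\tau\le\eta$.

Take a closed-loop trajectory on $[0,t_k]$ and put $j=j(u(t_k))$. Extend the state by solving $\dot x=f(x)+G(x)v$ for any piecewise constant $v$ with values in $\mathcal N_j$. Let $u(t)$ be the controller's response to this extended history, and define $w:=v-u$. By (13), $w(t)\in\mathcal W$ for $t<t_{k+1}$. The extension is thus a closed-loop trajectory. It stays in $\mathcal X_c$ and therefore exists up to $t_{k+1}$.

*Step 2: a finite set can always be reached.* Let $\mathcal S_j\subset\mathcal X_c$ be the closure of the set of states $x(t_k)$ that occur with index $j$, over all $k$ and all closed-loop trajectories. By Step 1 and continuous dependence, every piecewise constant input in $\mathcal N_j$, applied from any $\xi\in\mathcal S_j$, gives a solution in $\mathcal X_c$ on $[0,\tau]$.

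Fix $\xi\in\mathcal S_j$. Extending the input of Lemma 1 by a constant gives an input $v$ in $\mathcal N_j$ whose trajectory on $[0,\tau]$ is regular. Denote the endpoint by $E(\xi,v)$. The derivative of $E$ with respect to the input is

$$\varphi\mapsto\int_0^\tau\Psi(\tau,t)B(t)\varphi(t)\,dt.$$

This map is onto by regularity. It remains onto when restricted to step functions, since these are dense in $L^1$. Choose step functions $\varphi_1,\dots,\varphi_n$ such that $\lambda\mapsto E(\xi,v+\sum_i\lambda_i\varphi_i)$ has an invertible Jacobian at $\lambda=0$.

By the implicit function theorem, every $\xi'$ in a neighborhood of $\xi$ can be steered to the same point $E(\xi,v)$ with a small $\lambda$. After shrinking the neighborhood, the corresponding input stays in $\mathcal N_j$ and the Jacobian stays invertible. The steering trajectory is therefore regular.

Cover each $\mathcal S_j$ by finitely many of these neighborhoods. Their target points form a finite set $\mathcal P$. From every point of every $\mathcal S_j$, a regular trajectory with input in $\mathcal N_j$ reaches $\mathcal P$ at time $\tau$.

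*Step 3: the trajectory closes.* Apply Steps 1 and 2 successively from $x_0$. This produces a closed-loop trajectory that is regular on every sampling interval and has $x(t_k)\in\mathcal P$ for all $k\ge1$. Some point of $\mathcal P$ is visited infinitely often. Its visit times are the required $s_i$.

For the equivalence, suppose the controller keeps $y$ in $\mathcal F$ always and in $\mathcal G$ eventually. Choose $i$ so large that the constructed trajectory has $y\in\mathcal G$ from $s_i$ onward. Following it to $s_i$ and then repeating $[s_i,s_{i+1}]$ gives the lasso.

Conversely, the output of a lasso and that of its loop are compact sets. If they lie in $\mathcal F$ and $\mathcal G$ respectively, Thm. 1 with a small $\tau$ gives the controller. ∎

## Appendix D

*Proof of Thm. 3.* We impose $\tau\le1$, $k_g\tau\le1/2$, $k_gd_{\max}\le1$, and $k_g\le\alpha/16$. Constants depend on the system and the family, but not on $k_g,\tau,\epsilon,\mathcal O$, or the noise.

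*Governor estimates.* Write $\mu_t:=\mu(\sigma(t))$. The function $\mu$ is 1-Lipschitz, so on each sampling interval

$$|\mu_t-\mu(\sigma_k)|\le\tfrac12\big(\mu(\sigma_k)-\epsilon/2\big). \tag{14}$$

Since $\mu(0)\ge\epsilon$, induction shows that $\mu_t>\epsilon/2$ for all $t$. It also follows that $0\le\dot\sigma\le\min\{1,2k_g\mu_t\}$. Thus $\dot\mu_t\ge-2k_g\mu_t$ almost everywhere, and

$$\dot\sigma(s)\le2k_g\,e^{2k_g(t-s)}\mu_t\qquad\text{for }s\le t. \tag{15}$$

*Tracking error.* Let $\bar a:=\sup\|A\|<\alpha/2$. The matrices $A$ and $B$ are Lipschitz in $\sigma$, and variation of constants gives

$$\|\Psi_\sigma(t,s)-\Psi_{\sigma'}(t,s)\|\le C|s-t|\,e^{\bar a|s-t|}\,|\sigma-\sigma'|.$$

Hence $Q$ is Lipschitz in $\sigma$. By periodicity and compactness, $Q$ and $Q^{-1}$ are uniformly bounded.

Repeat Appendix B with $e=x-\bar x(t,\sigma(t))$. The governor moves by at most $\tau$ in each sampling interval, so the sampling estimates are unchanged. Its motion adds $O(\dot\sigma)$ to (10) and to $\dot Q$, and therefore adds at most $C\|e\|\dot\sigma$ to (11). By Young's inequality, while $\|e\|\le e_{\max}$,

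$$\dot V\le-\tfrac\alpha2V+C(\dot\sigma^2+\tau+\chi).$$

Integrating and using (12),

$$\|e(t)\|\le C_1\big(I(t)+\sqrt\tau\big),\qquad I(t)^2:=\int_0^te^{-\alpha(t-s)/2}\dot\sigma(s)^2ds.$$

By (15) and $k_g\le\alpha/16$, we have $I(t)\le4k_g\mu_t/\sqrt\alpha$.

Let $L_h$ be a Lipschitz constant of $h$ on the tube $\|e\|\le e_{\max}$. Since $\mu_t\le d_{\max}$, we can choose $k_g$ so that $C_1I(t)\le e_{\max}/4$ and $L_hC_1I(t)\le\mu_t/4$. Next choose $\tau_0$ so that $C_1\sqrt\tau\le e_{\max}/4$ and $L_hC_1\sqrt\tau\le\epsilon/8$. Then $\|e\|$ never reaches $e_{\max}$, so the controller is admissible and

$$\|y-h(\bar x)\|\le L_hC_1I(t)+\epsilon/8\le\mu_t/2. \tag{16}$$

*Safety.* For $t\le t_e$ we have $I(t)=0$. The output is then within $\epsilon/8$ of the lasso output and avoids $\mathcal O$. For $t\ge t_e$, (16) gives

$$\|y-g\|\le\rho+\mu_t/2<\operatorname{dist}(g,\mathcal O).$$

*Arrival.* If the clearance is at least $\rho+\epsilon$, then $\mu\ge\epsilon$ along the path. By (7) and (14), the moving governor satisfies

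$$\dot\sigma\ge k_g\mu(\sigma_k)/2\ge k_g\mu_t/3.$$

Integration gives the time bound. After arrival, $I(t)\to0$, and (16) gives the ultimate bound.

For the family (6), $A,B,Q$ do not depend on $\sigma$, and $\bar x$ is 1-Lipschitz in $\sigma$. All bounds on $f,G$ are translation invariant. The constants are therefore independent of the path. ∎

## Appendix E

*Proof of Cor. 1.* A safe state in [1] has two properties. With the governor frozen at $g_0$, the output stays in a compact subset of an open obstacle-free ellipsoid centered at $g_0$. That ellipsoid also contains a point of the path. Replace the portion of the path before this point by the segment from $g_0$. The new path has positive clearance.

In linearizing coordinates, the noise-free response with frozen governor converges to rest at $g_0$. The integrator chains are controllable, so an arbitrarily small final maneuver brings the state exactly to rest. This gives a lasso whose output has positive distance from $\mathcal O$.

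The rest states along the path are regular loops of radius zero. These states and their equilibrium inputs are smooth functions of $r(\sigma)$, so they form a loop family with $\rho=0$. Apply Thm. 3 with a sufficiently small $\epsilon$. ∎

*Proof of Thm. 4.* Assume (a), and let $\rho<c$ be the largest distance from $g_0$ to the loop output. Choose $\epsilon\in(0,c-\rho]$ so that the whole lasso output is within $d-\epsilon$ of $g_0$. Theorem 3, applied to (6), gives (b). Statement (b) implies (c).

Assume (c). Take the constant path at $g_0$ and $\mathcal O=\mathbb R^m\setminus\mathbb B(g_0,d)$. This path has clearance $d\ge c$. Theorem 2 with $\mathcal F=\mathbb B(g_0,d)$ and $\mathcal G=\mathbb B(g_0,c)$ gives (a).

If $c>R^*$, some regular loop can be translated so that its output lies in $\mathbb B(g_0,c)$. Then (a) holds with $d=c$ from each of its states. Conversely, suppose an admissible controller guarantees that $y$ eventually remains in an open ball of radius $c$. Theorem 2 gives a regular loop with output in that ball. This output is compact, so $R^*<c$. ∎

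## Appendix F

*Proof of Prop. 2.* Rescale length and time so that $s=\omega=1$. The field $\partial_\theta$ and its two successive brackets with $f$ are

$$\partial_\theta,\qquad(-\sin\theta,\cos\theta,0),\qquad(-\cos\theta,-\sin\theta,0).$$

This verifies Assumption 2. An adjoint solution with $B^\top q\equiv0$ has constant position components satisfying $q_1\sin\theta=q_2\cos\theta$. Hence a trajectory is regular exactly when $\theta$ is nonconstant. If $W\ge1$, then $\dot y_1\le0$, and a loop requires $W=1$ and $\theta\equiv0$. Thus $R^*=\infty$ in that case.

Now let $2/\pi\le W<1$. For the upper bound, sweep $\theta$ between $-\Theta$ and $\Theta$ at unit rate. Since $\sin\Theta=W\Theta$, the trajectory closes. Relative to its center, with $\vartheta:=|\theta|$,

$$|y_1|=\sin\vartheta-W\vartheta\le(1-W)\sin\vartheta,\qquad |y_2|=\cos\vartheta-\cos\Theta.$$

Because $W>\cos\Theta$ and $2(1-W)<1$,

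$$y_1^2\le2(1-W)^2(1-\cos\vartheta)\le(1-\cos\Theta)(1-\cos\vartheta)\le(1-\cos\Theta)^2-y_2^2.$$

The radius is thus at most $1-\cos\Theta$. Sweeping at a rate $\omega'<1$ gives a regular loop with input in $\mathcal V$, enlarged by the factor $1/\omega'$. Let $\omega'\uparrow1$.

For the lower bound, suppose a loop has radius below $1-\cos\Theta$, and extend it periodically. Call a maximal interval on which $\sin\theta\ne0$ an excursion. Excursions are bounded, because $\sin\theta$ has mean zero. On each one $y_2$ is monotone, so

$$\int|\sin\theta|\,dt<2(1-\cos\Theta)\le2. \tag{17}$$

Since $|\dot\theta|\le1$, this integral is at least the total variation of $\cos\theta$ on the excursion. Thus $\cos\theta$ never vanishes. Its mean is $W>0$, so we may take $|\theta|<\pi/2$, and every excursion begins and ends at $\theta=0$. By (17), its peak angle $\beta:=\max|\theta|$ is less than $\Theta$.

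The function $\kappa(\vartheta):=(W-\cos\vartheta)/\sin\vartheta$ is strictly increasing on $(0,\pi)$. Put

$$\lambda:=\max\{\kappa(\beta),0\},\qquad F(\vartheta):=\cos\vartheta-W+\lambda\sin\vartheta.$$

Then $F\ge0$ on $[0,\beta]$. The angle $|\theta|$ crosses this interval at least twice, at rate at most one. The change of $y_1$ over the excursion therefore satisfies

$$\int(\cos\theta-W)\,dt\ \ge\ 2\int_0^\beta F(\vartheta)\,d\vartheta-2\lambda(1-\cos\Theta).$$

If $\lambda=0$, the right side is positive because $F(0)>0$. If $\lambda>0$, it is positive because $F<0$ on $(\beta,\Theta]$ and $\int_0^\Theta F=\lambda(1-\cos\Theta)$. Outside the excursions, $\dot y_1=1-W>0$. Thus $y_1$ increases over a period, a contradiction. ∎

*Proof of Prop. 3.* Let $\Omega_ib:=\mathbf e_i\times b$. The input fields span the tangent directions of $b$. Bracketing $f$ with one or two input fields gives multiples of $\Omega_ib$ and $\Omega_i\Omega_jb$ in the velocity coordinates. These span $\mathbb R^3$, since $\sum_i\Omega_i^2b=-2b$. One more bracket with $f$ gives the same vectors in the position coordinates. This verifies Assumption 2.

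On a loop, let $N_i$ be the root-mean-square norm of the $i$-th derivative of $y-g$, for any fixed center $g$. The mean of $\ddot y$ is zero, so $N_2^2=a^2-\gamma^2$. Also $N_3\le a\omega$. Integration by parts gives $N_1^2\le N_0N_2$ and $N_2^2\le N_1N_3$. Therefore

$$\max_t\|y-g\|\ge N_0\ge\frac{N_2^3}{N_3^2}\ge\frac{(a^2-\gamma^2)^{3/2}}{a^2\omega^2}.$$

For the upper bound, let $b$ move around the circle $b_3=\gamma/a$ at speed $\omega'<\omega$, using $\bar v=b\times\dot b$. With a suitable initial velocity, $y$ traces a horizontal circle of radius $(a^2-\gamma^2)^{3/2}/(a\omega')^2$.

To check regularity, take an adjoint solution with $B^\top q\equiv0$. Its $b$ component vanishes. The adjoint equation then makes its velocity component affine in $t$ and parallel to $b(t)$. An affine vector function lies in a plane through the origin, and such a plane meets the circle $b_3=\gamma/a$ in at most two points. The velocity component therefore vanishes identically, and so does the position component, which is minus its derivative. The loop is regular, and letting $\omega'\uparrow\omega$ completes the proof. ∎
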